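# Large Deviations and the Price of Local Adaptation in Wavelet Regression under Polynomial and Slower ρ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case tail exponent of a sum of $n$ ρ-mixing errors at every level between $\sqrt n$ and $n$. The errors are uniformly sub-exponential, the variances of their sums grow at most linearly, and $\rho(k)\le Be^{-\gamma(k)}$ with $\gamma$ unbounded and concave in $\log k$. This covers polynomial and arbitrarily slow mixing. The exponent is found up to a factor arbitrarily close to one and an additive term $O(\gamma(n))$. Under polynomial mixing it has order $(\log n)^2$ at the levels $n^\theta$, $1/2<\theta\le1$, with an explicit constant that changes form at $\theta=3/5$.

For regression on Hölder classes with such errors, we obtain the minimax exponent of the pointwise error probability to the same precision. We also find what replaces $\log n$ in the sup-norm rate on an interior interval and in the price of pointwise adaptation. The logarithm survives if and only if the mixing bound is polynomial. Finally, block thresholding with blocks of length $(\log n)^2$, carried to the finest level, attains no polynomial rate for certain stationary errors with normal marginals and summable $\rho(k)$.

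**Keywords:** ρ-mixing; Large deviations; Wavelet thresholding; Local adaptation; Minimax estimation

## 1. Introduction

For a sequence $\{\varepsilon_i,\ i\in\mathbb Z\}$, let $\rho(k)$ be the supremum of $|\mathrm{corr}(X,Y)|$ over all $j$, all square integrable functions $X$ of $\{\varepsilon_i,\ i\le j\}$, and all square integrable functions $Y$ of $\{\varepsilon_i,\ i\ge j+k\}$. The sequence is ρ-mixing when $\rho(k)\to0$. We study the recovery of $g$ from

$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

For independent normal errors, Hall, Kerkyacharian and Picard [8] proved that thresholding wavelet coefficients in blocks gives minimax rates over classes of irregular curves. Cai [4] found the block length that also gives optimal local adaptation. Doosti and Niroumand [7] stated the theorem of [8] for errors with normal marginals and $\sum\rho(k)<\infty$. Their tail estimate comes from Borell's inequality, which requires joint normality. This leaves two questions. What tails does ρ-mixing itself provide? And how much of the adaptivity of wavelet methods do those tails allow?

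With independent normal errors, both sup-norm estimation [18] and pointwise adaptation [3, 14] cost a factor $\log n$ in sample size, and thresholding pays no more [6]. Related results are known for correlated Gaussian noise [12] and under other weak dependence conditions [1, 5, 9]. The Bernstein inequalities of [15] require mixing at a stretched exponential rate or faster. For slowly ρ-mixing sequences, the closest results we know are the moment inequalities of Ibragimov [11] and Shao [17]. These give tails below every fixed power but do not identify their order.

Theorem 3.1 identifies it. Write $S_n=\varepsilon_1+\dots+\varepsilon_n$. For the class of Definition 2.2 with $\rho(k)\le Bk^{-a}$, and for $1/2<\theta\le1$, the theorem gives

$$\sup P(|S_n|>n^\theta)=\exp\Big\{-\frac{a+o(1)}{2\log2}\,\min\big[\theta^2,\ (2\theta-1)(3-2\theta)\big](\log n)^2\Big\}.\tag{1.2}$$

Below $\theta=3/5$ the worst case is a faint drift across the whole sample. Above it, the worst case is a short burst.

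Theorem 3.2 gives the minimax error exponent at each accuracy. Theorem 3.3 shows that slow mixing changes the rates of uniform and of locally adaptive estimation, even though the variances of local averages keep their usual order. For instance, if $\rho(k)\le B(\log ek)^{-a}$ and $g$ has smoothness $s$, the factor $\log n$ becomes

$$\exp\Big\{\frac{(\log 2+o(1))\log n}{a(2s+1)\log\log n}\Big\}.$$

Theorem 3.4 shows that the theorem of [7] fails if normality is assumed only for the marginals.

Section 2 introduces the estimators and the classes of functions and errors. Section 3 contains the theorems and their proofs.

## 2. Preliminaries

### 2.1. Wavelet Estimators

Let $\phi,\psi$ be a compactly supported, continuously differentiable scaling function and wavelet generating an orthonormal basis. Assume that $\psi$ is orthogonal to polynomials of degree less than $N_0$. Put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, define $\phi_{jk}$ likewise, and set

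$$\hat\alpha_{jk}=n^{-1}\sum_iY_i\phi_{jk}(i/n),\qquad \hat\beta_{jk}=n^{-1}\sum_iY_i\psi_{jk}(i/n).$$

To avoid boundary corrections we estimate $g$ on $\Delta=[1/4,3/4]$, by

$$\hat g=\sum_k\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\mathrm{sgn}(\hat\beta_{jk})\big(|\hat\beta_{jk}|-\lambda_j\big)_+\psi_{jk}.\tag{2.1}$$

The levels and thresholds are specified before Theorem 3.3.

We write $\tilde g$ for the block estimator of [7, 8]. For $n$ a power of two, it starts from the discrete wavelet transform of $n^{-1/2}(Y_1,\dots,Y_n)$. At each level from a primary one to the finest, it forms blocks of $l$ consecutive coefficients. A block is kept when its mean square exceeds $b/n$, where $b$ is a constant. Away from the boundary, the finest coefficients are $n^{-1/2}\sum_id_{i-2k}Y_i$, where $d$ is a finite filter with $|\sum_i(-1)^id_i|=\sqrt2$.

### 2.2. The Classes of Functions and Errors

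**Definition 2.1.** Fix $R>0$. For $s>0$ and $D=\lceil s\rceil$, let $H_s$ consist of the functions $g$ on $[0,1]$ with $|g|\le R$ and $|g^{(D-1)}(x)-g^{(D-1)}(y)|\le R|x-y|^{s-D+1}$.

**Definition 2.2.** Let $B\ge2$ and $\gamma(k)=\Gamma(\log k)$, where $\Gamma:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and unbounded. For an interval $J$ of integers put $S_J=\sum_{i\in J}\varepsilon_i$. The class $\mathcal E=\mathcal E(\gamma,B)$ consists of the centred sequences such that, for all $i$, $k$ and $J$,

$$Ee^{|\varepsilon_i|/B}\le B,\qquad \rho(k)\le Be^{-\gamma(k)},\qquad ES_J^2\le B|J|.$$

Stationarity is not required, and $\gamma$ may grow arbitrarily slowly. If $\sum_ie^{-\gamma(2^i)}<\infty$, the third condition follows from the other two with a larger constant [17].

Our exponents are expressed through

$$Q(u,v)=\frac1{\log2}\int_u^v\gamma(k)\frac{dk}k\quad(1\le u\le v),\qquad Q(u,v)=0\quad(u>v).$$

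Concavity gives $\gamma(k)=O(\log k)$, shows that $\gamma(k)/k$ decreases for $k\ge e$, and yields

$$\gamma(k^\theta)\ge\theta\gamma(k)\quad(0\le\theta\le1),\qquad \tfrac12\gamma(v)\log_2\frac vu\le Q(u,v)\le\gamma(v)\log_2\frac vu\quad(u\le v).\tag{2.2}$$

We use two standard facts. First, if $X$ and $Y$ depend on a past and a future separated by lag $k$, then

$$EXY\le EX\,EY+\rho(k)\|X\|_2\|Y\|_2.\tag{2.3}$$

Second, by the Csáki–Fischer theorem (see [2]), the coefficient $\rho(k)$ of a joint sequence with independent component sequences is the supremum of their coefficients.

Constants $c,C>0$, and the meaning of "large", may depend on the fixed parameters. They never depend on $n$, on the deviation level or on the member of $\mathcal E$. The following lemma is of the type proved in [11, 17].

**Lemma 2.1.** *For each $q\ge2$, $\|S_J\|_q\le C_q|J|^{1/2}$ throughout $\mathcal E$.*

**Proof.** Let $s_q(\ell)$ be the supremum of $\|S_J\|_q$ over $\mathcal E$ and $|J|\le\ell$. We use induction over $q=2,4,8,\dots$, the case $q=2$ being assumed.

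Cut an interval of length at most $2M\ell$ into consecutive pieces of length $\ell$, and let $A_1,\dots,A_M$ be the sums over the pieces of one parity. Then $\sum|A_i|\le\max|A_i|+\sum_{i<j}|A_iA_j|^{1/2}$. By (2.3),

$$s_q(2M\ell)\le2\big\{M^{1/q}+M^2(Be^{-\gamma(\ell)})^{1/q}\big\}s_q(\ell)+2M^2s_{q/2}(\ell).$$

For $q\ge4$, $M=1024$ and large $\ell$, the coefficient of $s_q(\ell)$ is at most $\frac12\sqrt{2M}$. Iteration shows that $s_q(\ell)/\sqrt\ell$ is bounded. ∎

## 3. Main Results

Define

$$I_n(x)=\min\big\{Q(1,x),\ Q(\gamma(n)n^2/x^2,\ n)\big\}.$$

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $C$ such that, for all large $n$ and all $\sqrt n\le x\le n$,*

$$e^{-(1+\delta)I_n(x)-C\gamma(n)}\le\sup_{\mathcal E}P(|S_n|>x)\le e^{-(1-\delta)I_n(x)+C\gamma(n)}.$$

*The lower bound already holds over strictly stationary sequences with $N(0,1)$ marginals.*

By (2.2), the logarithm of the supremum is therefore asymptotic to $-I_n(x)$ whenever $x^2/(n\gamma(n))\to\infty$. Taking $\gamma(k)=a\log k$ gives (1.2).

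**Proof.** Parts (a)–(c) prove the upper bound, and Parts (d)–(e) the lower bound.

**Part (a). Deviations of order $\sqrt{m\gamma(m)}$.**

**Lemma 3.1.** *For every $A\ge1$ there is $C$ such that $P(|S_J|>C\sqrt{m\gamma(m)})\le e^{-A\gamma(m)}$ for large $m$ and $|J|\le m$.*

**Proof.** Write $\gamma=\gamma(m)$. Let $M=\lceil e^{\kappa\gamma}\rceil$, with $\kappa\in(0,1/12]$ so small that $M\le\sqrt m$. Cut $J$ into at most $2M$ pieces of length $\lceil m/(2M)\rceil$. Let $X_1,\dots,X_M$ be the sums over the pieces of one parity, multiplied by $\sqrt{\gamma/m}$.

By (2.2), the maximal correlation between any past and future of $(X_i)$ is at most $\varrho=e^{-\gamma/3}$. Lemma 2.1 with a large $q$ gives $P(\max|X_i|>1)\le e^{-2A\gamma}$.

Put $\xi_i=\min(X_i,1)$ and $e_i=E(e^{\xi_i}\mid\xi_1,\dots,\xi_{i-1})$. Then $Ee_i\le1+EX_i^2\le1+B\gamma/M$ and $\|e_i-Ee_i\|_2\le e\varrho$. So all $e_i$ are at most $1+(B\gamma+1)/M$, except on an event of probability at most $e^2M^3\varrho^2$. Every product of consecutive ratios $e^{\xi_i}/e_i$ has mean one. Hence

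$$T(y):=P\Big(\max_{i\le j}(\xi_i+\dots+\xi_j)>y\Big)\le M^2e^{B\gamma+1-y}+e^2M^3\varrho^2\le\varrho\qquad\text{for }y\ge(B+1)\gamma.$$

We now split as in Hoffmann-Jørgensen [10]. Since $\xi_i\le1$, a consecutive sum exceeding $2y+1$ can be cut into two consecutive sums exceeding $y$. Summing over the position of the cut and using (2.3),

$$T(2y+1)\le MT(y)\{T(y)+\varrho\}\le e^{-\gamma/5}T(y)\qquad\text{for }y\ge(B+1)\gamma.$$

After $\lceil10A\rceil$ iterations, $T(C\gamma)\le e^{-2A\gamma}$. Apply this to both parities and both signs. ∎

**Part (b). The number of bad cells.**

**Lemma 3.2.** *For every $\eta\in(0,1/8]$ there are $K,C\ge1$ with the following property. Divide an interval of large length $w=mW$ into $W$ cells of length $m$. Call a cell $J$ bad if*

$$|S_J|>KW^\eta\sqrt{m\gamma(w)},$$

*and let $N$ be the number of bad cells. Then, for $1\le y\le W$,*

$$\log P(N\ge y)\le-Q(m,my)+5\eta\gamma(w)\log W+C\gamma(w).$$

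**Proof.** Write $\gamma=\gamma(w)$. For large $K$, each cell is bad with probability at most $e^{-\gamma}/W$. Indeed, if $m\ge W$, Lemma 3.1 gives the bound $e^{-2\gamma}$ and Lemma 2.1 gives the bound $W^{-2}$, and we take their geometric mean. If $m<W$, then $e^{-\gamma}/W\ge W^{-C}$ and Lemma 2.1 suffices. Thus

$$P(N>0)\le e^{-\gamma}.\tag{3.1}$$

Set $q=\{\gamma(my)+\eta\gamma\}/\log2$, so that $\eta\gamma\le q\le3\gamma$. Let $u(\ell)$ be the largest $L^q$ norm of the number of bad cells among at most $\ell$ consecutive cells. Clearly $u(1)\le1$. Fix $M=2^{d_0}$ with $4(d_0+1)\le M^\eta$.

Let $\ell\le W$. Let $A_1,\dots,A_M$ be the counts in successive stretches of at most $\ell$ cells, separated by at least $\ell$ cells. For a set $V$ of $2^d$ indices, let $G_V$ be the geometric mean of $A_i$, $i\in V$. By (3.1), $EG_V^{q/2}\le(e^{-\gamma}EG_V^q)^{1/2}$. So if $V',V''$ are the left and right halves of $V$, (2.3) gives

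$$EG_V^q=E\big(G_{V'}^{q/2}G_{V''}^{q/2}\big)\le\varrho\,\big(EG_{V'}^q\,EG_{V''}^q\big)^{1/2},\qquad\varrho=2Be^{-\gamma(m\ell)}.$$

By induction, $\|G_V\|_q\le\varrho^{d/q}u(\ell)$.

Let $A_{(i)}$ be the $i$th largest count. There are at most $2^M$ sets $V$, so $\|A_{(2^d)}\|_q\le2^{M/q}\varrho^{d/q}u(\ell)$. Also $\sum A_i\le\sum_{d=0}^{d_0}2^dA_{(2^d)}$. Treat odd and even stretches separately, and note that $2^{M/q}(2B)^{d_0/q}\le2$ for large $w$. We obtain

$$u(M\ell)\le M^{\eta+\chi(m\ell)}u(\ell),\qquad\chi(k)=\Big(1-\frac{\gamma(k)}{q\log2}\Big)_+.$$

Iterate over the powers $\ell=M^i<W$. Since $\chi$ is nonincreasing,

$$\log\|N\|_q\le C+\eta\log W+\int_m^w\chi(k)\frac{dk}k.$$

The integral of $q\chi(k)/k$ over $[m,my]$ equals $q\log y-Q(m,my)$. Beyond $my$ we have $q\chi\le\eta\gamma/\log2$. The lemma now follows from $P(N\ge y)\le(\|N\|_q/y)^q$. ∎

**Part (c). The upper bound.** Let $w$ be the least power of two with $w\ge n$, and write $\gamma=\gamma(w)$. Replace $\varepsilon_i$ by zero for $i>n$; the sequence stays in $\mathcal E$. Fix a small $\eta$. We may assume $x^2\ge C_1w\gamma$ for a large constant $C_1$, since otherwise $I_n(x)\le C\gamma(n)$ and there is nothing to prove.

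For each dyadic length $m$, put $W=w/m$ and $t_m=KW^\eta\sqrt{m\gamma}$. Let $N_m$ count the bad dyadic subintervals of $[1,w]$ of length $m$. The probability that some singleton is bad is at most $wBe^{-w^\eta/B}$. This is negligible, because $I_n(x)=O((\log n)^2)$.

Suppose that no singleton is bad and that $|S_n|>x$. Then $[1,w]$ is bad. As in the Calderón–Zygmund decomposition, the maximal dyadic intervals that are not bad partition $[1,w]$, and each has a bad parent. Since $t_{m/2}\le t_m$, we get $x<2\sum_mN_mt_m$. The sum of $W^{-\eta}$ over dyadic $W$ converges, so for some $m$

$$N_m\ge y_m:=c\,W^{-2\eta}z/\sqrt m,\qquad\text{where }z=x/\sqrt\gamma .$$

Only those $m$ with $y_m\le W$ can occur. For large $C_1$ we have $y_m\ge W^{1/4}$, and hence $my_m\ge w^{1/4}$. By (2.2),

$$Q_m:=Q(m,my_m)\ge\tfrac1{32}\gamma\log_2W.\tag{3.2}$$

Lemma 3.2 then gives

$$P(N_m\ge y_m)\le W^{-1}\exp\{-(1-192\eta)Q_m+C\gamma\}.\tag{3.3}$$

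It remains to compare $Q_m$ with $I_n(x)$. Let $m_0=w^2/z^2\in[1,w]$ and $F(m)=Q(m,z\sqrt m)$ for $1\le m\le m_0$. In the variable $v=\log m$, the derivative of $F\log2$ is

$$\tfrac12\Gamma(\log z+v/2)-\Gamma(v).$$

This is nonincreasing, because $\Gamma$ is concave and nondecreasing and $\log z+v/2\ge v$. So $F$ attains its minimum at an endpoint, and by (2.2)

$$\min F=\min\{Q(1,z),Q(m_0,w)\}\ge(1-o(1))I_n(x)-C\gamma.$$

If $m\le m_0$, then $Q_m\ge F(m)-\gamma(2\eta\log_2W+C)$. If $m>m_0$, the condition $y_m\le W$ gives $m\le Cm_0W^{4\eta}$, while $my_m\ge cwW^{-2\eta}$. In that case $Q_m\ge F(m_0)-\gamma(6\eta\log_2W+C)$. In both cases (3.2) yields

$$\min F\le(1+192\eta)Q_m+C\gamma.$$

Summing (3.3) over $m$, with $\eta$ small in terms of $\delta$, proves the upper bound.

**Part (d). A least favourable sequence.** We interrupt independent normal noise by rare correlated episodes. Their lengths are weighted so that a long episode observed up to the present is likely to end soon.

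Given $\alpha,\delta\in(0,1)$, a large number $\ell_0$ and an integer $w\ge\ell_0$, put

$$\mathcal L=\{\lceil w(1+\alpha)^{-i}\rceil:i\ge0\}\cap[\ell_0,w],\qquad \omega=\frac{\alpha}{2\ell_0},$$

$$q_\ell=e^{-3\gamma(w)}\,\ell_0\,\ell^{-2}\,e^{-(1+\delta)Q(\ell_0,\ell)}\qquad(\ell\in\mathcal L).$$

Geometric summation gives

$$\sum_{\ell\in\mathcal L,\ \ell\ge u}\frac1\ell\le\frac Cu\quad(u\ge\ell_0),\qquad p:=\sum_{\ell\in\mathcal L}\ell q_\ell\le Ce^{-3\gamma(w)}.\tag{3.4}$$

Let $\vartheta$ be any correlation function on $\mathbb Z$. Generate independent *words* as follows. With probability $q_\ell$ the word is an *episode* of length $\ell$, that is, a centred Gaussian vector with covariance matrix $(1-\omega)I+\omega(\vartheta(i-j))_{i,j\le\ell}$. With the remaining probability it is a single $N(0,1)$ variable.

The mean word length $\mu$ lies in $[1,1+p]$. Let $\varepsilon$ be the stationary renewal concatenation of these words. The event $R_t$ that a word starts at site $t$ has probability $1/\mu$.

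**Lemma 3.3.** *Given $\delta$, there is $\alpha$ such that the following holds for all large $\ell_0$, all integers $w\ge\ell_0$ and all $\vartheta$. The sequence $\varepsilon$ is strictly stationary, has $N(0,1)$ marginals, and satisfies $\rho(k)\le e^{-\gamma(k)}$ and $ES_J^2\le2|J|$. In particular it belongs to $\mathcal E$. Any given interval of at most $w/2$ sites is covered by an episode of length $w$ with probability at least*

$$\exp\{-(1+2\delta)Q(\ell_0,w)-4\gamma(w)\}.\tag{3.5}$$

**Proof.** Given the word boundaries, $\varepsilon$ is centred Gaussian with unit variances. This gives the marginals. Since $e^{-Q(\ell_0,\ell)}\le\ell_0/\ell$, (3.4) gives

$$\sum_j|E\varepsilon_0\varepsilon_j|\le1+\omega\sum_\ell\ell^2q_\ell\le2.$$

The covering probability is at least $wq_w/4$, and (2.2) then gives (3.5).

It remains to bound $\rho(k)$. Let $X$ and $Y$ be centred functions, of unit variance, of $\{\varepsilon_i,i\le0\}$ and $\{\varepsilon_i,i\ge k\}$ respectively. Let $D_{u,v}$ be the event that an episode occupies exactly the sites $1-u,\dots,v$. The events $D_{u,v}$ with $u,v\ge1$ partition $R_1^c$, and $P(R_1^c)\le p$. We split $EXY$ into three contributions.

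*The event $R_1$, and the events $D_{u,v}$ with $v<k$.* Given any one of these, $X$ and $Y$ are independent. The conditional mean of $Y$ equals $E(Y\mid R_t)$ for some $t$, so it is at most $\sqrt\mu$ in absolute value. Moreover $|E(X;R_1)|\le E(|X|;R_1^c)\le\sqrt p$. The contribution is at most $4\sqrt p$ in absolute value.

*The events $D_{u,v}$ with $v\ge k$ and $u+v\le\ell_0/\alpha$.* The covariance matrix of the episode differs from $I$ by a matrix whose eigenvalues $\lambda_i$ satisfy $\sum\lambda_i^2\le\omega^2(u+v)^2\le1/4$. Its density with respect to the standard normal law therefore has second moment $\prod(1-\lambda_i^2)^{-1/2}\le4$.

Let $O$ be the event that the same sites are all single words. Then $P(O)\ge(1-p/\alpha)/\mu\ge1/2$, and $X,Y$ are independent given $O$. By the Cauchy–Schwarz inequality,

$$|E(XY\mid D_{u,v})|\le2\{E(X^2\mid O)E(Y^2\mid O)\}^{1/2}\le4.$$

The contribution is at most $4p$.

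*The remaining events.* Here $\ell=u+v>\max(k,\ell_0/\alpha)$. Given $D_{u,v}$, the law of the past depends only on $u$, and that of the future only on $v$. Write $F_u^2=E(X^2\mid D_{u,v})$ and $G_v^2=E(Y^2\mid D_{u,v})$.

Let $u^+$ be the least element of $\mathcal L$ that is at least $u$. Then $u^+\le(1+\alpha)(u+\ell_0)$. The events $D_{u,u^+-u}$ are disjoint, as are the events $D_{v^+-v,v}$. Hence

$$\sum_uq_{u^+}F_u^2\le\mu,\qquad\sum_vq_{v^+}G_v^2\le\mu.\tag{3.6}$$

We have $u^++v^+\le2\tau\ell$, where $\tau=(1+\alpha)(1+2\alpha)/2$. Take $\alpha$ small and $\ell_0$ large, so that $(1+\delta)Q(\tau\ell,\ell)\ge(1+\delta/2)\gamma(\ell)$. The function $Q(\ell_0,\cdot)$ is increasing and concave on $[\ell_0,\infty)$, so

$$\frac{q_\ell}{\sqrt{q_{u^+}q_{v^+}}}\le\frac{u^+v^+}{\ell^2}e^{-(1+\delta)Q(\tau\ell,\ell)}\le\frac{u^+v^+}{\ell^2}\,e^{-\gamma(k)-\delta\gamma(\ell_0)/2}.$$

Since $u^+,v^+\le\ell$, (3.4) shows that the symmetric kernel $u^+v^+(u+v)^{-2}1\{u+v\in\mathcal L\}$ has bounded row sums. Schur's test and (3.6) give

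$$\mu^{-1}\sum q_{u+v}F_uG_v\le Ce^{-\gamma(k)-\delta\gamma(\ell_0)/2}\le\tfrac12e^{-\gamma(k)}.$$

Altogether $\rho(k)\le\frac12e^{-\gamma(k)}+8\sqrt p$. By (3.4), this proves the claim for $k\le2w$.

For larger lags, consider the word covering site $i$ together with the position of $i$ in it. This is a stationary Markov chain. Given that a word starts at some site, a word starts at any specified later site with probability at least $1-\sum\ell q_\ell=1-p$. The $2w$-step transition density with respect to the stationary law therefore lies in $[1-p,1+p]$. So the $2w$-step operator has norm at most $p$ on centred functions, and $\rho(2wj)\le p^j\le e^{-2j\gamma(w)}$. If $2wj\le k<2w(j+1)$, then $k\le w^{2j}$, so $\gamma(k)\le2j\gamma(w)$. ∎

**Part (e). The lower bound.** Let $k$ be either $\lfloor x\rfloor$ or $n$. Apply Lemma 3.3 with $\delta/2$ in place of $\delta$, and with

$$\vartheta\equiv1,\qquad w=2k,\qquad\ell_0=\min\{k,\gamma(n)k^2/x^2\}.$$

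Suppose that an episode covers $1,\dots,k$. Given the word boundaries, $S_n$ is then centred normal with variance at least $\omega k^2\ge cx^2/\gamma(n)$. It exceeds $x$ with conditional probability at least $e^{-C\gamma(n)}$. By (3.5),

$$P(S_n>x)\ge\exp\{-(1+\delta)Q(\ell_0,k)-C\gamma(n)\}.$$

The two choices of $k$ give the two terms of $I_n(x)$. This completes the proof of Theorem 3.1. ∎

We return to model (1.1). Fix $x_0\in\Delta$ and define

$$P_n(t)=\inf_T\sup_{H_s,\ \mathcal E}P(|T-g(x_0)|>t),\qquad J_n(t)=Q\big(\gamma(n)/t^2,\ nt^{1/s}\big),$$

where the infimum is over all estimators. This large deviation criterion follows Korostelev [13]. The burst term $Q(1,x)$ of Theorem 3.1 has no counterpart in $J_n$, because a nonlinear estimator can ignore short bursts.

**Theorem 3.2.** *Let $s>0$ and $\delta\in(0,1)$. There are $t_0,C>0$ such that, for large $n$ and $n^{-s/(2s+1)}\le t\le t_0$,*

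$$e^{-(1+\delta)J_n(t)-C\gamma(n)}\le P_n(t)\le e^{-(1-\delta)J_n(t)+C\gamma(n)}.$$

**Proof. Part (a). The upper bound.** We use a majority rule in the spirit of the median of means [16]. Let $V=nt^{2+1/s}/\gamma(n)$. We may assume that $V$ is large, since otherwise $J_n(t)\le C\gamma(n)$. By (2.2),

$$J_n(t)\ge\frac s{2s+1}\gamma(n)\log_2V.\tag{3.7}$$

For small constants $c_1$ and $\eta$, and $K$ from Lemma 3.2, put

$$h=c_1t^{1/s},\qquad m=\lceil(K/c_1)^2V^{2\eta}\gamma(n)/t^2\rceil,\qquad W=\lfloor nh/m\rfloor.$$

Then $W$ is large and $W\le V$. Take $W$ consecutive cells of $m$ design points in $[x_0,x_0+h]$. In a cell that is not bad, the average error is at most $c_1t$ in absolute value.

Fix a sequence that is uniformly dense in $H_s$. Let $f$ be its first member for which the average of $Y_i-f(i/n)$ is at most $2c_1t$ in absolute value on at least $3W/4$ cells. Put $T=f(x_0)$, or $T=0$ if there is no such member.

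Suppose that fewer than $W/4$ cells are bad. Then $f$ exists, and on at least $W/2$ cells the average of $f-g$ is at most $3c_1t$ in absolute value. By continuity, each of these cells spans a point where $|f-g|\le3c_1t$. Choose $D=\lceil s\rceil$ such points at mutual distances at least $h/(8D)$. Lagrange interpolation of the Taylor polynomial of $f-g$ at $x_0$ gives

$$|T-g(x_0)|\le C_s(3c_1t+2Rh^s)\le t$$

for small $c_1$. Finally, $Q(m,mW/4)\ge J_n(t)-\gamma(n)(2\eta\log_2V+C)$. Lemma 3.2 with $y=W/4$, together with (3.7), proves the bound for small $\eta$.

**Part (b). The lower bound.** Take a window $\{z+1,\dots,z+k\}$ with $k=\lceil C_2nt^{1/s}\rceil$. Define

$$g_t(x)=3t\sin^{2D}\{\pi(nx-z)/k\}\qquad\text{for }z\le nx\le z+k,$$

and $g_t=0$ elsewhere. For large $C_2$ and small $t_0$, every signed sum of such bumps on disjoint windows lies in $H_s$. Centre the window so that $g_t(x_0)>2t$, and let $v\in\mathbb R^k$ list the values of $g_t$ at its design points.

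Apply Lemma 3.3 with $\delta/2$ in place of $\delta$, and with

$$w=2k,\qquad\ell_0=\min\{w,\gamma(n)/t^2\},\qquad\vartheta(i)=\frac1{D+1}\sum_{j=0}^D\cos\frac{2\pi ji}k.$$

Let $\Pi$ be the law of the resulting sequence on the window, and let $\Sigma=(1-\omega)I+\omega(\vartheta(i-j))_{i,j\le k}$. Then

$$\Pi\ge\pi_*N(0,\Sigma),\qquad\log\frac1{\pi_*}\le(1+\delta)J_n(t)+C\gamma(n),\qquad v^\top\Sigma^{-1}v\le C\gamma(n).\tag{3.8}$$

The first two statements follow from (3.5). For the third, an episode is white noise plus $\sqrt{\omega/(D+1)}$ times a trigonometric polynomial of degree $D$ with independent standard normal coefficients. The vector $v$ is itself a trigonometric polynomial of degree $D$. Adding it shifts those coefficients by a vector of squared length at most $Ct^2/\omega\le C\gamma(n)$.

Let the errors have law $\Pi$ on the window and be independent $N(0,1)$ elsewhere. By the Csáki–Fischer theorem they belong to $\mathcal E$. Any test of $g_t$ against $-g_t$ has average error probability at least

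$$\pi_*P\big\{N(0,1)>(v^\top\Sigma^{-1}v)^{1/2}\big\}\ge c\,\pi_*\exp(-v^\top\Sigma^{-1}v).\tag{3.9}$$

An estimate within $t$ of $g(x_0)$ identifies the sign, so (3.8) finishes the proof. ∎

We next consider uniform and locally adaptive estimation. For a given $s$ put

$$\gamma_n=\gamma\big(n^{2s/(2s+1)}\big),\qquad L_n=\frac{\log n}{2s+1},\qquad r_n(L)=\Big(\frac{\gamma_n\,2^{L/\gamma_n}}n\Big)^{s/(2s+1)}.$$

In (2.1) take $j_0=\lfloor\log_2\log n\rfloor$, $j_1=\lfloor(1-\delta)\log_2n\rfloor$, and

$$\lambda_j^2=\frac{C_0}n\,\gamma(m_j)\,2^{y_j},\qquad m_j=n2^{-j},\qquad y_j=\frac{(1+\delta)\log 2^j}{\gamma(m_j)}.$$

Here $C_0$ is a large constant depending on $\gamma$, $B$, $\delta$ and $\psi$. The estimator does not use $s$ or $R$.

**Theorem 3.3.** *Let $0<\delta<1/2$.*

*(i) If $\delta\le s\le N_0$, then uniformly over $H_s$ and $\mathcal E$,*

$$P\Big\{\sup_\Delta|\hat g-g|\le Cr_n((1+\delta)L_n)\Big\}\to1,\qquad\sup_{x\in\Delta}E\{\hat g(x)-g(x)\}^2\le Cr_n^2((1+\delta)L_n).$$

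*When $g=0$, the last risk is $O(n^{-1}\log n)$.*

*(ii) For every $s>0$,*

$$\inf_T\sup_{H_s,\ \mathcal E}P\Big\{\sup_\Delta|T-g|>c\,r_n((1-\delta)L_n)\Big\}\to1.$$

*(iii) Let $s>0$, $\frac{2s}{2s+1}<\beta\le1$ and $L=(\beta-\frac{2s}{2s+1})\log n$. Suppose that estimators $T_n$ satisfy $\sup_{\mathcal E}ET_n^2\le n^{-\beta+o(1)}$ when $g=0$. Then for large $n$, even with independent $N(0,1)$ errors,*

$$\sup_{H_s}E\{T_n-g(x_0)\}^2\ge c\,r_n^2((1-\delta)L).$$

Statement (iii) applies to any estimator that comes within a factor $n^{o(1)}$ of the usual pointwise rate on some smoother Hölder class, uniformly over $\mathcal E$. For $\beta=1$ we have $L=L_n$. Thus (ii) and (iii) match (i) up to constants and the arbitrarily small $\delta$.

**Proof. Part (a). Proof of (i).** Let $U_{jk}=\hat\beta_{jk}-E\hat\beta_{jk}$, for wavelets whose support meets $\Delta$. By summation by parts, the sequence $\psi(2^ji/n-k)\varepsilon_i$ lies in $\mathcal E(\gamma,B')$ for a fixed $B'$. It vanishes outside $m\asymp m_j$ consecutive sites.

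The event $|U_{jk}|>\lambda_j/2$ says that the sum of this sequence exceeds $x=\frac12\{C_0m_j\gamma(m_j)2^{y_j}\}^{1/2}$ in absolute value. Uniformly in $j$, we have $m_j\ge n^\delta$ and $2^{y_j}=n^{o(1)}$. Hence

$$Q(1,x)\ge c\gamma(m)\log n,\qquad Q(\gamma(m)m^2/x^2,m)\ge(1-o(1))\gamma(m_j)\{y_j+\log_2(cC_0)\},$$

with $c$ independent of $C_0$. Apply Theorem 3.1 with $\delta/5$, and take $C_0$ large enough to absorb its additive term. This gives

$$P(|U_{jk}|>\lambda_j/2)\le2^{-(1+\delta/2)j}.\tag{3.10}$$

The coefficients $\beta_{jk}=\int g\psi_{jk}$ satisfy

$$|\beta_{jk}|\le C2^{-j(s+1/2)},\qquad|E\hat\beta_{jk}-\beta_{jk}|\le C2^{-j/2}n^{-\min(s,1)}+C2^{j/2}/n.$$

The last term is at most $\lambda_j/2$. Soft thresholding is 1-Lipschitz, and its error is at most $\min(|\beta_{jk}|,2\lambda_j)$ when its input is within $\lambda_j$ of $\beta_{jk}$. So the error in each estimated coefficient is at most

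$$\min(|\beta_{jk}|,2\lambda_j)+|U_{jk}|1\{|U_{jk}|>\lambda_j/2\}+C2^{-j/2}n^{-\min(s,1)}.\tag{3.11}$$

At each point and level, only boundedly many wavelets are nonzero, and each is $O(2^{j/2})$.

Put $\Lambda=\gamma_n2^{(1+\delta)L_n/\gamma_n}$. If $2^j\le(n/\Lambda)^{1/(2s+1)}$, then $\gamma_n\le\gamma(m_j)\le C\gamma_n$ and $\log2^j\le L_n$, so $\lambda_j^2\le C\Lambda/n$. Use $2\lambda_j$ at these levels and $|\beta_{jk}|$ at all finer ones, including those beyond $j_1$. The first and third terms of (3.11), together with the omitted levels, contribute $O(r_n((1+\delta)L_n))$ uniformly on $\Delta$. They are absent when $g=0$.

By (3.10), all the middle terms vanish with probability $1-O(2^{-\delta j_0/2})$. By Hölder's inequality and Lemma 2.1, each has $L^2$ norm at most $Cn^{-1/2}2^{-(1+\delta/4)j/2}$. Their total contribution at a point therefore has $L^2$ norm $O(n^{-1/2})$.

The noise in the scaling coefficients contributes an $L^2$ norm $O(\sqrt{\log n/n})$ at a point, and $O(n^{-1/2}\log n)$ for its supremum over $\Delta$. Their discretization error is $O(n^{-\min(s,1)}\log n)$ and vanishes when $g=0$. This proves (i).

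**Part (b). Proof of (ii) and (iii).** Put $L=L_n$ in case (ii). Let $\mathcal K$ be the Kullback–Leibler divergence of $N(v,I)$ from $N(0,\Sigma)$. We first arrange the construction in the proof of Theorem 3.2, with $t\asymp r_n((1-\delta)L)$, so that

$$\Pi\ge\pi_*N(0,\Sigma),\qquad\log\frac1{\pi_*}\le\Big(1-\frac\delta2\Big)L,\qquad v^\top\Sigma^{-1}v\le\frac{\delta L}{20},\qquad\mathcal K\le\frac{\delta L}{20}.\tag{3.12}$$

Note that $t=n^{-s/(2s+1)+o(1)}$. Let $\kappa$ be a small constant.

If $\gamma_n<\kappa L$, take $t=r_n((1-\delta)L)$. Then (2.2) gives $J_n(t)\le(1-\delta+o(1))L$. Use (3.8) with $\delta/4$ in place of $\delta$. All but at most $2D+1$ of the eigenvalues $\sigma_i$ of $\Sigma$ equal $1-\omega$, and the others lie in $[1/2,1+\omega k]$. Here $\omega k\le n^{o(1)}$ and $k\omega^2\to0$. Therefore

$$2\mathcal K=v^\top\Sigma^{-1}v+\sum_i(\sigma_i^{-1}-1+\log\sigma_i)\le C\gamma(n)+o(L).$$

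Since $\gamma(n)\le C\kappa L$, (3.12) holds for small $\kappa$.

If $\gamma_n\ge\kappa L$, then $\gamma_n2^{L/\gamma_n}\le C\log n$. Take $\Pi=N(0,I)$, $\Sigma=I$, $\pi_*=1$ and $t=c\,r_n((1-\delta)L)$. Then $|v|^2\le Cc^{2+1/s}\log n$, so (3.12) holds for small $c$.

For (ii), place $e^{(1-o(1))L_n}$ disjoint windows in $\Delta$. Give them independent errors of law $\Pi$ and bumps with independent uniform signs. These errors belong to $\mathcal E$. By (3.9) and (3.12), the best test of each sign fails with probability at least $e^{-(1-\delta/4)L_n}$. By independence, the probability of recovering all the signs tends to zero. An estimator with uniform error at most $t$ recovers them all, which proves (ii).

For (iii) we use the two-point argument of [3, 14]. Let $P_0$ correspond to $g=0$, with errors of law $\Pi$ on the window at $x_0$ and independent $N(0,1)$ errors elsewhere. Let $P_1$ correspond to $g=g_t$ with independent $N(0,1)$ errors. Put $A=\{|T_n|>t\}$.

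Markov's inequality gives $P_0(A)\le e^{-(1-o(1))L}$. If $P_1(A)\ge1/2$, the data processing inequality and (3.12) give

$$P_0(A)\ge\tfrac14\pi_*e^{-2\mathcal K}\ge\tfrac14e^{-(1-2\delta/5)L},$$

a contradiction for large $n$. Thus $P_1(A)<1/2$, and the risk at $g_t$ is at least $t^2/2$. ∎

**Corollary 3.1.** *The sup-norm rate $(n^{-1}\log n)^{s/(2s+1)}$ on $\Delta$ is attainable in probability, uniformly over $H_s$ and $\mathcal E$, if and only if $\lim_k\gamma(k)/\log k>0$. The same criterion governs this rate for the pointwise root mean squared error, among estimators satisfying the hypothesis of Theorem 3.3(iii).*

**Proof.** The limit exists by concavity. For $L\asymp\log n$, the ratio $\gamma_n2^{L/\gamma_n}/\log n$ is bounded if the limit is positive, and tends to infinity if it is zero. Apply Theorem 3.3 with $\delta\le s\le N_0$. ∎

Finally, we return to block thresholding. A block at the finest level involves only about $2l$ observations. Its behaviour is therefore governed by large deviations in a very short sample.

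**Theorem 3.4.** *For every $a>0$ there is one strictly stationary sequence with $N(0,1)$ marginals and $\rho(k)\le k^{-a}$ with the following property. For $g=0$, $l=\lfloor(\log n)^2\rfloor$, any threshold constant $b$, and all large $n$ that are powers of two,*

$$E\int(\tilde g-g)^2\ge\exp\{-C(\log\log n)^2\}.$$

**Proof.** Use Lemma 3.3 with $\gamma(k)=a\log k$, $\delta=1/2$, $\vartheta(i)=(-1)^i$ and a fixed large integer $\ell_0$. Let $\varepsilon^{(j)}$, $j\ge1$, be independent sequences with $w=w_j=\ell_0^{2^j}$, and put $\varepsilon=\sum_j2^{-j/2}\varepsilon^{(j)}$. This sequence is strictly stationary with $N(0,1)$ marginals. The Csáki–Fischer theorem gives $\rho(k)\le k^{-a}$.

Let $j$ be least with $w_j\ge8l$. Then $w_j\le64l^2$ and $2^j\le C\log l$. An interior block at the finest level involves at most $3l$ consecutive sites. By (3.5), an episode of $\varepsilon^{(j)}$ covers them with probability at least $e^{-C(\log l)^2}$.

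On that event the errors at these sites equal $2^{-j/2}\sqrt\omega\,\zeta(-1)^i$ plus terms independent of $\zeta$, where $\zeta$ is $N(0,1)$. The coefficient vector of the block is thus $\zeta u+u'$, where $|u|^2=2^{1-j}\omega l/n$ and $u'$ is independent of $\zeta$. For one of the two signs of $\zeta$, we have $|\zeta u+u'|\ge|\zeta||u|$. So with conditional probability at least $P(\zeta>C2^{j/2})\ge l^{-C}$, the squared norm of the block exceeds $(b+1)l/n$.

The block is then kept, and it adds at least $l/n$ to the integrated squared error. There are at least $n/(4l)$ interior blocks at the finest level, and summing over them proves the theorem. ∎

With $a=2$, these errors have normal marginals and $\sum\rho(k)<\infty$, and the zero function belongs to the class considered in [7]. The sequence is not jointly Gaussian, so Theorem 3.4 does not concern that case.
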